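# When do equal explanations imply equal classifiers? Identifying linear rules from measures of statistical association

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Xi-method assesses a classifier by comparing measures of association computed on the labels with those computed on the forecasts. What this comparison detects is determined for binary rules of a given class frequency that threshold a linear score of independent log-concave features, possibly with log-concave noise. It is shown that one sensitivity measure per feature, together with the direction of the association, identifies the rule for every continuous convex separation measurement. For the 1-norm, the Kuiper distance and (after a square root) the 2-norm, the map from standardized coefficients to signed explanations is bi-Lipschitz, with constants free of the number and the laws of the features. This holds for all noise-free rules and, when no single feature dominates, for noisy rules. A fixed number of partition cells suffices. Under these conditions, the discrepancy of a linear classifier has the order of its disagreement with the best classifier of that class frequency, plus the squared error rate of the latter. Counterexamples show that log-concavity and linearity cannot simply be dropped.

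*Keywords:* Explainability; Sensitivity measures; Identifiability; Log-concavity; Chow parameters

## 1. Introduction

Measures of statistical association can be computed before a model is fitted, on the true labels, and again afterwards, on the forecasts. The Xi-method of Borgonovo et al. (2023) builds on this observation. Each feature receives a probabilistic sensitivity measure with respect to both targets, and a small distance between the two vectors is read as evidence that the model reproduces the dependence in the data. The authors leave the tolerance for this distance to the analyst.

This raises a question that logically precedes the choice of a tolerance: *if the explanations agree, must the classifiers agree?* There are reasons for doubt. Each measure reduces a conditional probability curve to one number, ignores interactions, and is unchanged by any one-to-one recoding of its feature. Indeed, we exhibit two different linear classifiers of independent features whose explanations coincide for every feature and every group of features.

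We show that the answer is nevertheless positive for linear rules, including logistic and probit models, if the features are independent and log-concave and the class frequency and the directions of association are matched. The answer is also quantitative. For noise-free linear rules, the Euclidean distance between signed explanations is comparable to the probability that the rules disagree, with constants that depend only on the class frequency. When no feature dominates, label noise adds a term of the order of the squared error rate of the best classifier with that frequency.

Section 2 fixes the framework and discusses earlier work. Section 3 contains the identification and stability results, and Section 4 applies them to the Xi-method. Section 5 examines the assumptions, Section 6 concludes, and Section 7 collects the proofs.

## 2. Explanations and the recovery of classifiers

**Assumption 1.** The variables $X_0,X_1,\dots,X_n$, $n\ge2$, are independent and have log-concave densities, mean zero and unit variance. The features are $X_1,\dots,X_n$, while $X_0$ is unobserved noise. The class frequency $p\in(0,1)$ is fixed.

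The laws may differ from one variable to another. Gaussian, uniform, exponential, Laplace and logistic laws are all admissible. Assumption 1 is in force throughout, except in Example 8.

For $w\in\mathbb R^{n+1}\setminus\{0\}$, let
$$L_w=\mathbb 1\{w\cdot X>t_w\},\qquad\text{with } t_w \text{ chosen so that }\mathbb P(L_w=1)=p .$$
We write $|\cdot|$ for the Euclidean norm. For $\theta$ in the closed unit ball of $\mathbb R^n$, $L_\theta$ stands for $L_w$ with $w=(\sqrt{1-|\theta|^2},\theta)$. Thus $\theta_i$ is the correlation between $X_i$ and the score, and its sign is that of $\operatorname{Cov}(X_i,L_\theta)$. Points of the sphere are deterministic linear classifiers. Interior points are logistic models if $X_0$ is logistic, and probit models if $X_0$ is Gaussian.

Let $m_i(x)=\mathbb P(L_w=1\mid X_i=x)$. For a separation measurement $\zeta$, the sensitivity measure of Borgonovo et al. (2023) is
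$$\xi_i(w)=\mathbb E\,\varphi(m_i(X_i)),\qquad \varphi(u)=\zeta\big((p,1-p),(u,1-u)\big),$$
where $\varphi\ge0$ vanishes only at $p$. We call $\zeta$ *convex* if $\varphi$ is convex and continuous on $[0,1]$. Their three proposals are convex: the 1-norm and the Kuiper distance give $\varphi(u)=2|u-p|$, and the 2-norm gives $2(u-p)^2$. So is the Kullback–Leibler divergence that yields mutual information.

Their estimator works on a partition. We therefore split the support of $X_i$ into $K$ equiprobable intervals and let $m_i^K$ be the average of $m_i$ on each cell, with $m_i^\infty=m_i$.

**Definition 2 (Signed explanations).** For $r\in\{1,2\}$ and $K\le\infty$, the vector $e(\theta)\in\mathbb R^n$ has entries
$$e_i(\theta)=\operatorname{sgn}(\theta_i)\,\big\|m_i^K(X_i)-p\big\|_{L^r}.$$

The 1-norm and Kuiper measures equal $2|e_i|$ with $r=1$, and the 2-norm measure equals $2e_i^2$ with $r=2$. Signs are needed because reflecting a symmetric feature changes no sensitivity measure.

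**Example 3.** Take $p=1/2$, $r=1$ and $K=\infty$. If all variables are Gaussian, then $e_i(\theta)=\pi^{-1}\arcsin\theta_i$, so each coefficient can be read from its own explanation. This is special to the Gaussian case. For a deterministic rule in two uniform features with $\theta_1\ge\theta_2\ge0$, one finds $e_1=\frac12-\frac{\theta_2}{4\theta_1}$ and $e_2=\frac{\theta_2}{4\theta_1}$. In general, each explanation depends on all the coefficients and all the laws.

The closest earlier result on sensitivity measures is that of Papaioannou and Straub (2021). They establish a one-to-one relation between the coefficients and the variance-based indices of a linear threshold event with Gaussian inputs. Paruolo et al. (2013) study the recovery of weights from main effects for a linear index that is not thresholded. Karakulev and Singh (2027) treat the direction opposite to ours, giving sharp bounds on the error in sequential and Shapley importances in terms of the prediction error.

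A second line of work starts with Chow (1961), who showed that the moments $\mathbb EL$ and $\mathbb E[X_iL]$ determine a halfspace. Robust versions are due to O'Donnell and Servedio (2011), De et al. (2014) and Diakonikolas and Kane (2019), and, for log-concave laws, to Diakonikolas et al. (2018). Similarly, the entire curves $m_1,\dots,m_n$ determine a halfspace (Fishburn et al., 1990). These arguments use the fact that the score is a linear combination of the functions against which $L$ is tested. Sensitivity measures lack this property, and Example 8 shows that Chow's conclusion can fail for them. To our knowledge, neither identification beyond Gaussian features nor dimension-free stability has been established for these measures.

## 3. Identification and stability for linear rules

Identification rests on a comparison principle. In its statement, $X_0$ is treated like any other variable.

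**Proposition 4.** *Let $\zeta$ be convex, and let $a,b\in[0,\infty)^{n+1}$ be nonzero and not proportional. Among the indices with $a_j+b_j>0$, let $I$ be the set of those that maximize $a_j/b_j\in[0,\infty]$. Then $\xi_i(a)\ge\xi_i(b)$ for all $i\in I$, with strict inequality for at least one of them.*

**Corollary 5 (Identification).** *Let $\zeta$ be convex and $\Xi(\theta)=(\operatorname{sgn}(\theta_i)\xi_i(\theta))_{i=1}^n$.*

1. *$\Xi$ is injective on the closed unit ball.*
2. *For each $y\in\mathbb R^n\setminus\{0\}$, exactly one deterministic linear classifier has $\Xi(\theta)$ equal to a positive multiple of $y$.*
3. *If $|\theta|=1>|\theta'|$ and $\theta_i\theta_i'\ge0$ for all $i$, then $\xi_i(\theta)>\xi_i(\theta')$ for some feature $i$. If $\theta=\theta'/|\theta'|$, then also $\xi_i(\theta)\ge\xi_i(\theta')$ for every feature.*

For instance, the class frequency and the $n$ signed mutual informations determine all coefficients of a logistic model, including their scale. By part 2, every profile of relative importances is realized by a unique linear classifier. By part 3, with noisy labels a linear classifier with the right signs always overstates some feature.

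The main result shows that identification is stable, uniformly in the dimension.

**Proposition 6 (Stability).** *Let $\theta,\theta'$ lie in the closed unit ball and suppose that either*

*(i) $|\theta|=|\theta'|=1$, or*

*(ii) $|\theta_i|\le\kappa$ and $|\theta_i'|\le\kappa$ for all $i$, where $\kappa<1$.*

*Then, for $r\in\{1,2\}$ and $K_0\le K\le\infty$,*
$$c\,|\theta-\theta'|\le|e(\theta)-e(\theta')|\le C\,|\theta-\theta'| .$$
*The constants $c,C,K_0>0$ depend only on $p$ in case (i), and only on $p$ and $\kappa$ in case (ii).*

Condition (ii) only keeps the correlation between each feature and the score away from $\pm1$. The weights need not be small or of similar size, and the densities need not be smooth. Since $K_0$ does not depend on $n$, the partition need not be refined as features are added.

## 4. Application: what the Xi-method measures

Let the labels be $L=L_{\theta'}$ with $\theta'\ne0$, and let the forecasts be $\Lambda=L_\theta$ with $|\theta|=1$. Define the discrepancy
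$$D=|e(\theta)-e(\theta')|.$$
Let $\Lambda^*=L_{\theta'/|\theta'|}$ and $R=\mathbb P(L\ne\Lambda^*)$. Since $\mathbb P(L=1\mid X_1,\dots,X_n)$ is nondecreasing in $\sum_i\theta_i'X_i$, the rule $\Lambda^*$ is a most accurate classifier, linear or not, among those with class frequency $p$.

**Corollary 7.** *Let $r\in\{1,2\}$ and $K\ge K_0$, and let $\asymp$ denote equality up to factors that depend on the same parameters as in Proposition 6. In case (i),*
$$D\asymp\mathbb P(\Lambda\neq L).$$
*In case (ii),*
$$D\asymp\mathbb P(\Lambda\ne\Lambda^*)+R^2 .$$

Hence, in this setting, the Xi-method is sound: a classifier cannot compensate for wrong weights by imitating the label noise. In case (ii), a small discrepancy forces $\mathbb P(\Lambda\ne L)\le C\sqrt D$, and the choice $\Lambda=\Lambda^*$ shows that the square root cannot be improved. On the other hand, a tolerance of smaller order than $R^2$ rejects even the best classifier.

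The corollary also indicates how the tolerance should scale. If squared differences are averaged over the features rather than summed, the root-mean-square discrepancy is $D/\sqrt n$. With many features, this is small for every linear classifier, so the tolerance must shrink like $n^{-1/2}$.

## 5. Test cases: the role of the assumptions

**Example 8 (Without log-concavity).** Let $X_1,\dots,X_4$ be independent and uniform on $\{-1,0.1,1\}$, $\{-1,-0.3,1\}$, $\{-1,0,1\}$ and $\{-1,1\}$, respectively. Set
$$\Lambda=\mathbb 1\{2X_1+X_2+3X_3+3X_4>-0.05\},\qquad \Lambda'=\mathbb 1\{4X_1+X_2+5X_3+5X_4>0.05\}.$$
Let $Y$ be $X$ rounded to the nearest integers, so that $Y$ and $-Y$ have the same law. With $k=Y_3+Y_4$, the rounded scores are $2(Y_1+k)+(Y_2+k)$ and $4(Y_1+k)+(Y_2+k)$. They have the same sign, and they vanish only at $\pm(0,0,1,-1)$ and $\pm(1,1,0,-1)$.

Away from these four points, both classifiers follow that sign. At the first pair $(\Lambda,\Lambda')=(0,1)$, and at the second $(\Lambda,\Lambda')=(1,0)$. Therefore $\Lambda'(y)=1-\Lambda(-y)$ for all $y$, and both class frequencies are $1/2$.

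It follows that the explanations of every feature and every group of features coincide, for any $\zeta$ that treats the two labels symmetrically. All weights are positive, yet $\mathbb P(\Lambda\ne\Lambda')=2/27$. Adding independent uniform noise on $[-0.001,0.001]$ to the features gives them densities and changes nothing else.

**Example 9 (Without linearity).** Let $X_1,X_2$ be uniform on $[-1,1]$, up to standardization, and let $T(x)=\operatorname{sgn}(x)(1-|x|)$. Since $T$ is a measure-preserving bijection up to null sets, the rules $\mathbb 1\{X_1+X_2>0\}$ and $\mathbb 1\{T(X_1)+X_2>0\}$ have the same measures $\xi_1,\xi_2$. Both are positively correlated with both features, but they disagree with probability $1/4$.

**Example 10 (A dominant feature and noise).** Let $X_0,X_1$ be uniform, $p=1/2$, $r=1$ and $\theta=(\theta_1,0,\dots,0)$, with $h=\sqrt{1-\theta_1^2}/\theta_1\in[0,1]$. For $K=\infty$ we have $e_1=\frac12-\frac h4$, which is not Lipschitz at $\theta_1=1$. For odd $K$ and $h\le1/K$, the value of $e_1$ does not depend on $\theta_1$. Thus neither inequality in Proposition 6 extends as stated to the whole ball.

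## 6. Final remarks

For linear rules of independent log-concave features, signed explanations and the class frequency retain all the information about the rule. Under the conditions of Proposition 6, they do so with a distortion that does not grow with the number of features.

The results concern population quantities, and the constants produced by the proof are not meant for numerical use. They cover a multi-class target obtained by cutting one linear score at several thresholds, through the one-hot encoding of an extreme class. General multi-class rules and dependent features remain open.

## 7. Proofs

Sums of independent log-concave variables are log-concave, and replacing $X_j$ by $-X_j$ preserves Assumption 1. We use both facts without further mention.

### 7.1. Identification

Write $U\preceq V$ (dispersive order) if the quantile function of $V$ minus that of $U$ is nondecreasing. If $U\preceq V$ and $Z$ is log-concave and independent of both, then $U+Z\preceq V+Z$ (Lewis and Thompson, 1981; Shaked and Shanthikumar, 2007, Section 3.B). Changing one coefficient at a time gives
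$$0\le a_j\le b_j\text{ for all }j\quad\Longrightarrow\quad \textstyle\sum_j a_jX_j\preceq\sum_j b_jX_j.\tag{1}$$
The link between this order and informativeness goes back to Lehmann (1988). Examining an extremal coordinate is the usual device for inverting systems of substitutes (Berry et al., 2013).

**Proof of Proposition 4.** If $w_i=0$, then $\xi_i(w)=0$. If $w_i>0$, then $m_i$ equals $p$ at no more than one point, so $\xi_i(w)>0$. This settles the case of an infinite maximal ratio. Otherwise, discard the indices with $a_j=b_j=0$ and rescale so that $a_j=b_j$ on $I$ and $a_j<b_j$ on its nonempty complement.

1) *A single crossing.* For a nonempty $A\subseteq I$, put
$$Z=\sum_{j\in A}a_jX_j,\qquad U=\sum_{j\notin A}a_jX_j,\qquad V=\sum_{j\notin A}b_jX_j .$$
Let $Q$ and $\tilde Q$ be the quantile functions of $t_a-U$ and $t_b-V$. They are continuous, $\tilde Q$ is strictly increasing, and $\tilde Q-Q$ is nondecreasing by (1). We have
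$$m:=\mathbb E[L_a\mid Z]=\int_0^1\mathbb 1\{Z>Q(v)\}\,dv,$$
and likewise for $\tilde m:=\mathbb E[L_b\mid Z]$ and $\tilde Q$. Hence
$$\Psi(u):=\mathbb E(m-u)_+-\mathbb E(\tilde m-u)_+=\int_u^1d(v)\,dv,\qquad d(v)=\mathbb P(Z>Q(v))-\mathbb P(Z>\tilde Q(v)).$$
The function $d$ is continuous, has integral zero, and has weakly the sign of $\tilde Q-Q$. Therefore $\Psi\ge0$.

The continuous nonincreasing function $v\mapsto\mathbb P(Z>\tilde Q(v))$ has integral $p$, so it cannot equal $0$ or $1$ at $v=p$. Thus $\tilde Q(p)$ is interior to the support of $Z$. For $v$ near $p$, it follows that $d(v)=0$ only if $Q(v)=\tilde Q(v)$.

Suppose that $\Psi(p)=0$. Then $d$ has integral zero on each side of $p$. It has constant sign on at least one side, so it vanishes there, and $Q(p)=\tilde Q(p)$. It then has constant sign on the other side too. Hence $d\equiv0$ and $m=\tilde m$ almost surely.

2) *Strictness.* For $A=\{i\}$, convexity and the equality of the means give
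$$\xi_i(a)-\xi_i(b)=\int_{(0,1)}\Psi(u)\,\varphi''(du)\ge0.$$
Since $\varphi$ is not affine near $p$, equality forces $\Psi(p)=0$, and so $\mathbb E[L_a-L_b\mid X_i]=0$.

Assume that equality holds for all $i\in I$, and take $A=I$. Then $\mathbb E[(Z-z)(L_a-L_b)]=0$ for every constant $z$. By (1), $U\preceq\vartheta V$ for some $\vartheta\in(0,1)$, so $\tilde Q-Q$ is now strictly increasing. Thus $d\not\equiv0$, $d$ takes both signs, and $Q(v_0)=\tilde Q(v_0)=:z$ for some $v_0$. For every $v$,
$$\mathbb E\big[(Z-z)\big(\mathbb 1\{Z>Q(v)\}-\mathbb 1\{Z>\tilde Q(v)\}\big)\big]\ge0,$$
with strict inequality when $d(v)\neq0$. Integrating over $v$ gives a contradiction. □

**Proof of Corollary 5.** If $\Xi(\theta)=\Xi(\theta')$, the signs agree, and we may take both vectors nonnegative. If $\theta\ne\theta'$, the sets of indices with maximal and with minimal ratio are disjoint, so one of them does not contain $0$. Proposition 4, applied in the corresponding direction, gives a contradiction. Part 3 follows in the same way, because the index $0$ has ratio zero.

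For two distinct points of the sphere with the same signs, one explanation is strictly larger and another is strictly smaller. This gives uniqueness in part 2. For existence, $\Xi$ is continuous and $\theta\cdot\Xi(\theta)>0$. The map $\Xi/|\Xi|$ on the sphere is therefore homotopic to the identity, and so it is onto. □

### 7.2. The derivative of the explanations

Let $q=\min(p,1-p)$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$, unless indicated otherwise. We use three standard facts.

- A log-concave variable with standard deviation $\sigma$, density $f$ and distribution function $F$ satisfies
$$\min(F,1-F)/(\sqrt3\,\sigma)\le f\le1/\sigma.\tag{2}$$
Its mean residual life is nonincreasing. If it is standardized, then $f(x)\le Ce^{-c|x|}$, and each half-line from $0$ has mass at least $\exp(-1)$ (Bobkov, 1999; Lovász and Vempala, 2007).
- An isotropic log-concave density on the plane is bounded below by an absolute constant on the disc of radius $1/9$ about the origin (Lovász and Vempala, 2007, Theorem 5.14).
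- For independent log-concave variables, the conditional mean of a coordinatewise nondecreasing function, given their sum, is nondecreasing in the sum (Efron, 1965).

Replace each $X_j$ by $(X_j+\epsilon G_j)/\sqrt{1+\epsilon^2}$, with independent standard Gaussian $G_j$. As $\epsilon\to0$, the densities converge in $L^1$, and so the explanations and the disagreement probabilities converge. We may therefore assume that the densities $f_j$ are smooth and positive.

Let $w$ be a unit vector with at least two entries, all positive; zero entries are discarded. Write $S=w\cdot X$ and $t=t_w$. For a set $A$ of indices, $S_A=\sum_{j\in A}w_jX_j$ has standard deviation $|w_A|$, and we denote its density by $\rho_A$. The subscript $-i$ means all indices but $i$. Let $\rho$ be the density of $S$ at $t$, so that $\rho\asymp1$ by (2). Let $\nu$ be the law of $X$ given $S=t$.

By Efron's theorem, a monotone function $T$ of $X$ satisfies
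$$\mathbb E_\nu T\le q^{-1}\mathbb ET\quad\text{if }T\ge0,\qquad |\mathbb E_\nu T-\mathbb ET|^2\le q^{-1}\operatorname{Var}T.\tag{3}$$
In particular, each fixed moment of $X_j$ under $\nu$ is bounded. Moreover, conditioning $\nu$ on $X_i=x$ amounts to conditioning on $S_{-i}=t-w_ix$. Nondecreasing functions of distinct coordinates are thus nonpositively correlated under $\nu$, as in Joag-Dev and Proschan (1983). Splitting $y$ into its positive and negative parts, we obtain for nondecreasing $k_j$
$$\operatorname{Var}_\nu\Big(\sum_jy_jk_j(X_j)\Big)\le2\sum_jy_j^2\,\mathbb E_\nu k_j(X_j)^2.\tag{4}$$

Define $s_i$ by $m_i(s_i)=p$. Put $g_i=\operatorname{sgn}(m_i^K-p)$ if $r=1$, and $g_i=(m_i^K-p)/e_i$ if $r=2$. This function is nondecreasing.

**Lemma 11.** *There is $\gamma_0\asymp1$ such that $f_i\gtrsim1$ on $[s_i-2\gamma_0,s_i+2\gamma_0]$ and, for $0<\gamma\le\gamma_0$ and $K\ge C/\gamma$,*
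$$e_i\asymp w_i,\qquad |g_i(x)|\lesssim1+|x|,\qquad g_i(s_i+\gamma)-g_i(s_i-\gamma)\gtrsim\gamma .$$

*Proof.* Let $\beta=w_i/|w_{-i}|$, so that $\min(1,\beta)\asymp w_i$. Applying (2) to $S_{-i}$ gives
$$|m_i(x)-p|\asymp\min(1,\beta|x-s_i|).$$
Since $f_i\le1$, we get $\mathbb E|m_i-p|\gtrsim w_i$. The positive and negative parts of $m_i-p$ have equal means.

Suppose that $s_i\ge0$; the other case is symmetric. By Cauchy–Schwarz,
$$w_i\lesssim\mathbb E(m_i-p)_+\lesssim w_i\,\mathbb P(X_i>s_i)^{1/2}.$$
So both sides of $s_i$ have probability $\gtrsim1$. It follows that $|s_i|\lesssim1$, that $f_i\gtrsim1$ on an interval as stated, and that $|m_i(x)-p|\lesssim w_i(1+|x|)$.

The last bound passes to $m_i^K$. Indeed, the law of $X_i$ on the cell containing $x$ is stochastically smaller than its law given $X_i\ge x_+$, whose mean is at most $x_++C$. The lower tail is handled symmetrically. Hence $e_i\lesssim w_i$.

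For $K\ge C/\gamma$, the cells containing $s_i\pm\gamma$ lie within $\gamma/2$ of these points. Thus $\pm(m_i^K(s_i\pm\gamma)-p)\gtrsim w_i\gamma$. Taking $\gamma=\gamma_0$ gives $e_i\gtrsim w_i$, and the claims on $g_i$ follow. □

By continuity, $e_i\asymp w_i$ holds for all nonnegative unit vectors $w$.

Now let $w(\tau)$ be a smooth path with positive entries. Let $G$ be bounded and continuous, or a function of one coordinate with linear growth. Integrating out a coordinate in which $G$ is continuous and differentiating gives $\frac d{d\tau}\mathbb E[GL_w]=\rho\,\mathbb E_\nu[G(\dot w\cdot X-\dot t)]$. The case $G=1$ identifies $\dot t$, and so
$$\frac d{d\tau}\mathbb E[GL_w]=\rho\operatorname{Cov}_\nu(G,\dot w\cdot X).\tag{5}$$

The same computation shows that $|\partial_\tau m_i(x)|$ is at most a locally bounded multiple of $1+|x|$. Hence $e_i$ is locally Lipschitz in $\tau$. By Hölder's inequality, $e_i$ is the maximum of $\mathbb E[g(X_i)(L_w-p)]$ over functions $g$ of the cell with dual norm at most one, and the maximum is attained at $g_i$. Therefore, for almost every $\tau$,
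$$\dot e_i=(M\dot w)_i,\qquad M_{ij}=\rho\operatorname{Cov}_\nu(g_i(X_i),X_j).\tag{6}$$
If $w$ is not a unit vector, this holds with $M(w)=M(w/|w|)/|w|$.

**Lemma 12.** *For $K\ge C/\gamma_0$:*

*(a) $M_{ij}\le0$ for $i\ne j$, and the operator norm of $M$ is $\lesssim1$.*

*(b) There is $\delta_0\asymp1$ such that $v^\top Mv\gtrsim|v|^2$ whenever $v$ is supported on a set $A$ with $|w_A|\le\delta_0$.*

*For $\delta\in(0,1)$ and $K\ge K(p,\delta)$:*

*(c) If $|w_A|\ge\delta$ and $|w_{A^c}|\ge\delta$, then $\sum_{i\in A,\,j\notin A}w_i|M_{ij}|w_j\gtrsim_\delta1$.*

*(d) Suppose that $w_0>0$ and $|w_{-i}|\ge\delta$ for all $i\ge1$. Then $(\sum_{i\ge1}M_{i0}^2)^{1/2}\lesssim_\delta w_0$. Moreover, there is $\delta_1=\delta_1(p,\delta)>0$ such that $\sum_{i\in A}w_i|M_{i0}|\gtrsim_\delta w_0$ whenever $0\notin A$ and $|w_{A^c}|\le\delta_1$.*

*Proof.* Part (a) follows from the nonpositive correlations, (4) and Lemma 11.

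For the other parts we need a covariance bound. Let $Y$ have a continuous distribution function $F$, and let $g,h$ be nondecreasing. Hoeffding's formula gives
$$\operatorname{Cov}(g(Y),h(Y))=\iint F(x\wedge y)(1-F(x\vee y))\,dg(x)\,dh(y)\ge\int F(1-F)\,dg\int F(1-F)\,dh .$$
The last integral is half the mean absolute difference of two independent copies of $h(Y)$, so it is at least $\frac12\mathbb E|h(Y)-\mathbb Eh(Y)|$. With Lemma 11, this yields $\operatorname{Cov}(g_i(X_i),X_i)\gtrsim1$.

Under $\nu$, the density of $X_i$ is $f_i(x)\rho_{-i}(t-w_ix)/\rho$. If $|w_{-i}|\ge\delta$, put $\gamma=\min(\gamma_0,q\delta/4)$. For $|x-s_i|\le2\gamma$ we have $|m_i(x)-p|\le q/2$, so this density is $\gtrsim1$ by (2). Hence, for $K\ge C/\gamma$ and nondecreasing $h$,
$$\operatorname{Cov}_\nu(g_i(X_i),h(X_i))\gtrsim_\delta\mathbb E_\nu|h(X_i)-\mathbb E_\nu h(X_i)|.\tag{7}$$

*Part (b).* Let $\gamma_1=q/12$ and $\delta_0^2\le q\gamma_1^2/4$. By Chebyshev's inequality, $S_{A^c}$ has probability at least $q/2$ on each side of $[t-2\gamma_1,t+2\gamma_1]$. So $\rho_{A^c}\asymp1$ on this interval. Its logarithm is concave, and is therefore Lipschitz on the middle half, with constant $\lesssim1$. As $\rho_{A^c}\le2$ everywhere, $|\rho_{A^c}(t-y)-\rho_{A^c}(t)|\lesssim|y|$ for all $y$.

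Under $\nu$, the vector $X_A$ has density $J=\rho_{A^c}(t-S_A)/\rho$ with respect to its original law. Since $\mathbb EJ=1$, the last bound gives $\|J-1\|_2\lesssim\delta_0$.

Let $T=\sum_iv_i(g_i(X_i)-\mathbb Eg_i(X_i))$ and $Y=v\cdot X$. By independence, both have $L^4$ norm $\lesssim|v|$. Consequently
$$\operatorname{Cov}_\nu(T,Y)\ge\mathbb E[TY]-C\delta_0|v|^2=\sum_iv_i^2\operatorname{Cov}(g_i(X_i),X_i)-C\delta_0|v|^2 .$$
This is $\gtrsim|v|^2$ if $\delta_0$ is small enough.

*Part (c).* For $i\in A$, let $h_i(x)=-\mathbb E_\nu[S_{A^c}\mid X_i=x]$. By Efron's theorem, $h_i$ is nondecreasing, and so is
$$w_ix-h_i(x)=t-\mathbb E_\nu[S_{A\setminus\{i\}}\mid X_i=x].$$
Thus $h_i$ is $w_i$-Lipschitz. Put $\Gamma_i=\operatorname{Cov}_\nu(g_i(X_i),h_i(X_i))=\rho^{-1}\sum_{j\notin A}|M_{ij}|w_j$, and $\bar h_i=h_i(X_i)-\mathbb E_\nu h_i(X_i)$. By Cauchy–Schwarz and (7),
$$\mathbb E_\nu[X_i\bar h_i]\le\big(\mathbb E_\nu|\bar h_i|\big)^{1/2}\big(\mathbb E_\nu X_i^2|\bar h_i|\big)^{1/2}\lesssim_\delta(w_i\Gamma_i)^{1/2}.$$
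Since $S_A+S_{A^c}=t$ under $\nu$,
$$\operatorname{Var}_\nu S_A=\sum_{i\in A}w_i\mathbb E_\nu[X_i\bar h_i]\lesssim_\delta\Big(\sum_{i\in A}w_i\Gamma_i\Big)^{1/2}.$$
Under $\nu$, the density of $S_A$ is $\rho_A(x)\rho_{A^c}(t-x)/\rho\lesssim\delta^{-2}$. Its variance is therefore $\gtrsim\delta^4$, which proves (c).

*Part (d).* We take $\delta_1\le\delta/2$. If $w_0>\delta/2$, the first claim follows from (a) and the second is void. Assume then that $w_0\le\delta/2$, and order the features so that $w_1\ge w_2\ge\cdots$. Then $\sum_{j\ge2}w_j^2\ge3\delta^2/4$.

We claim that, for nondecreasing $k_j$ with $|k_j(x)|\lesssim1+x^2$ and $T=\sum_{j\ge1}y_jk_j(X_j)$,
$$|\operatorname{Cov}_\nu(T,X_0)|\lesssim_\delta|y|\,w_0.\tag{8}$$

Center the $k_j$, and let $\Phi_j(x)=\int_{-\infty}^xk_jf_j$. Both $k_jf_j$ and $\Phi_j$ have $L^1$ norm and total variation $\lesssim1$. For the variation of $k_jf_j$, use $\int(1+x^2)|f_j'|\lesssim1$, which follows from unimodality and the exponential bound on $f_j$.

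Write $\phi^{[w]}(x)=\phi(x/w)/w$, and let $*$ denote convolution. Then $\rho_{-0}(u)\,\mathbb E[T\mid S_{-0}=u]=\sum_jy_jH_j(u)$, where
$$H_j=(k_jf_j)^{[w_j]}*\rho_{-\{0,j\}}=w_j\big(\Phi_j^{[w_j]}*\rho_{-\{0,j\}}\big)'.$$
Each of these convolutions has one factor for every feature. The factors indexed by a set $B$ convolve to a function with total variation, and hence supremum, $\lesssim1/|w_B|$. If $j\notin B$, this follows from (2) and unimodality. If $j\in B$, one of $w_j$ and $|w_{B\setminus\{j\}}|$ is at least $|w_B|/\sqrt2$, and the remaining factors have bounded $L^1$ norm.

We now use
$$\|(\phi_1*\phi_2)'\|_\infty\le\mathrm{TV}(\phi_1)\|\phi_2\|_\infty,\qquad \|(\phi_1*\phi_2*\phi_3)''\|_\infty\le\mathrm{TV}(\phi_1)\mathrm{TV}(\phi_2)\|\phi_3\|_\infty .$$
Grouping the features by parity gives two sets with $|w_B|\gtrsim\delta$. Hence $\|H_j'\|_\infty\lesssim_\delta1$ for all $j$, and also $\|\rho_{-0}'\|_\infty\lesssim_\delta1$. Grouping them modulo $3$ gives two sets with $|w_B|\gtrsim\delta$ and a third with $|w_B|^2\ge\frac13\sum_{l\ge3}w_l^2$. Hence
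$$\|H_j'\|_\infty\lesssim_\delta w_j\Big(\sum_{l\ge3}w_l^2\Big)^{-1/2}\qquad\text{for }j\ge3 .$$
Together these bounds show that $H=\sum_jy_jH_j$ has Lipschitz constant $\lesssim_\delta|y|$. As $\mathbb EX_0=0$,
$$\rho\,|\mathbb E_\nu TX_0|=|\mathbb E[X_0H(t-w_0X_0)]|\lesssim_\delta|y|w_0,\qquad \rho\,|\mathbb E_\nu X_0|=|\mathbb E[X_0\rho_{-0}(t-w_0X_0)]|\lesssim_\delta w_0 .$$
Finally, $|\mathbb E_\nu T|\lesssim|y|$ by (3), after splitting $y$ by sign. This proves (8). Taking $k_j=g_j$ gives the first claim of (d).

For the second claim, the density of $X_0$ under $\nu$ is $\lesssim1$, so
$$\operatorname{Cov}_\nu(S_{-0},-X_0)=w_0\operatorname{Var}_\nu X_0\gtrsim w_0.$$
Let $k(x)=\operatorname{sgn}(x)(|x|-N)_+$, which satisfies $|k(x)|\le x^2/N$. By (8), removing $S_{A^c\setminus\{0\}}$ and $\sum_{i\in A}w_ik(X_i)$ from $S_{-0}$ changes this covariance by $\lesssim_\delta(\delta_1+1/N)w_0$. For small $\delta_1$ and large $N$, depending only on $p$ and $\delta$, we obtain
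$$\sum_{i\in A}w_i\operatorname{Cov}_\nu(X_i-k(X_i),-X_0)\gtrsim w_0.$$
Now $|x-k(x)|\le N$, and $h(x)=-\mathbb E_\nu[X_0\mid X_i=x]$ is nondecreasing. By (7), the $i$th covariance is $\lesssim_\delta N|M_{i0}|$. □

### 7.3. Stability

**Proof of Proposition 6.** In case (ii), constants may also depend on $\kappa$.

*Upper bound.* Join $\theta$ to $\theta'$ by a shortest arc of the sphere in case (i), and by a segment in case (ii). Cut the path into finitely many pieces on which the signs are constant, and apply (6) on each piece after reflecting features. In case (i), Lemma 12(a) gives $|\dot e|\lesssim|\dot\theta|$. In case (ii), the additional term is $\lesssim w_0|\dot w_0|=|\theta\cdot\dot\theta|$ by Lemma 12(d).

*Lower bound.* The argument is a level-set iteration in the style of De Giorgi, applied to the ratios of the two weight vectors. Let $\varepsilon>0$ satisfy $\varepsilon\ge|e(\theta)-e(\theta')|$. We show that $|\theta-\theta'|\lesssim\varepsilon$, and we may assume that $\varepsilon$ is below any fixed constant.

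1) *Reductions.* If $\theta_i\theta_i'<0$, then $|\theta_i|\lesssim|e_i(\theta)-e_i(\theta')|$ by Lemma 11. Set these coordinates of $\theta$ to zero. In case (i), renormalize $\theta$. In case (ii), multiply both vectors by $1-\varepsilon$. By the upper bound, all these changes are $\lesssim\varepsilon$, both in the coefficients and in the explanations. After reflections, we may assume that $\theta,\theta'\ge0$ and that $\Delta=e(\theta)-e(\theta')$ satisfies $|\Delta|\lesssim\varepsilon$.

Let $a\ne b$ be the corresponding unit weight vectors, and discard the indices at which both vanish. In case (i), the index $0$ is thereby discarded. In case (ii), we may assume by symmetry that $0<a_0\le b_0$. Define
$$\omega=a+b,\qquad z=z(\lambda)=a-\lambda b,\qquad\mathcal E(\lambda)=|z_+|,$$
where $z_\pm$ are the positive and negative parts of $z$. The function $\mathcal E$ is 1-Lipschitz, and $\mathcal E(\lambda)\ge1-\lambda$. Since $e_i\asymp w_i$, there is a constant $\bar\lambda\ge1$ with $a_i-\bar\lambda b_i\le C\Delta_i$ for all $i\ge1$. Hence $\mathcal E(\bar\lambda)\lesssim\varepsilon$.

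For $\lambda\in[\frac12,2\bar\lambda]$, let $\bar M$ be the integral of $M$ along $w(\tau)=\lambda b+\tau z$, $0<\tau<1$. Explanations do not change when the weights are rescaled, so (6) gives
$$\Delta_i=(\bar Mz)_i\qquad(i\ge1).$$
Along the path, $|w|\asymp1$ and $w_j\lesssim\omega_j$, while $w_j\asymp\omega_j$ for $\tau\in[\frac14,\frac34]$. In case (ii), also $|w_{-i}|\gtrsim1$ for $i\ge1$.

Choose a small constant $\eta>0$ so that $|\omega_A|\le\eta$ implies $|w_A|/|w|\le\delta_0$ along the path, and also $|w_A|/|w|\le\delta_1$ in case (ii). Then choose $K_0$ large enough for all uses of Lemma 12 below. Integrating that lemma gives, uniformly in $\lambda$:

- **(A)** $\bar M$ has nonpositive off-diagonal entries and norm $\lesssim1$.
- **(B)** $v^\top\bar Mv\gtrsim|v|^2$ if $v$ is supported on a set $A$ with $|\omega_A|\le\eta$.
- **(C)** $\sum_{i\in A,j\notin A}\omega_i|\bar M_{ij}|\omega_j\gtrsim1$ if $|\omega_A|\ge\eta$ and $|\omega_{A^c}|\ge\eta$.
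- **(D)** In case (ii), $(\sum_{i\ge1}\bar M_{i0}^2)^{1/2}\lesssim b_0$. Moreover, $\sum_{i\in A}\omega_i|\bar M_{i0}|\gtrsim b_0$ if $0\notin A$ and $|\omega_{A^c}|\le\eta$.

2) *The starting level.* Let $\lambda$ be the smallest number $\ge1$ for which $A=\{j:a_j>\lambda b_j\}$ has $|\omega_A|\le\eta$. On $\{a>2\bar\lambda b\}$ we have $\omega\le4(a-\bar\lambda b)$, so $\lambda\le2\bar\lambda$ for small $\varepsilon$. As $0\notin A$, (A) and (B) give
$$z_+^\top\Delta=z_+^\top\bar Mz\ge z_+^\top\bar Mz_+\gtrsim|z_+|^2 .$$
Thus $\mathcal E(\lambda)\lesssim\varepsilon$. If $\lambda>1$, minimality also gives $|\omega_{\{a\ge\lambda b\}}|\ge\eta$.

3) *Lowering the level.* Suppose that $\lambda>1$ and that $A=\{a\ge\lambda b\}$ has $|\omega_A|\ge\eta$. Then $0\notin A$. Multiply $\Delta_i=(\bar Mz)_i$ by $\omega_i$ and sum over $A$. By (A),
$$\sum_{i\in A,\,j\notin A}\omega_i|\bar M_{ij}|(z_-)_j\lesssim\varepsilon+\mathcal E(\lambda).\tag{9}$$

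If $|\omega_{A^c}|>\eta$, put $\ell=C_1(\varepsilon+\mathcal E(\lambda))$ and $B=\{j\notin A:a_j\ge(\lambda-\ell)b_j\}$. For $j\notin A\cup B$ we have $(z_-)_j\ge\ell b_j\gtrsim\ell\omega_j$. Splitting the sum in (C) between $B$ and the remaining indices, and using (A) and (9), yields
$$1\lesssim|\omega_B|+1/C_1 .$$
For a large constant $C_1$, this gives $|\omega_B|\gtrsim1$.

Replace $\lambda$ by $\max(\lambda-\ell,1)$. Then $\varepsilon+\mathcal E(\lambda)$ grows by at most the factor $1+C_1$. Unless the new level is $1$, $|\omega_A|^2$ increases by at least a fixed amount. Since $|\omega|^2\le4$, the procedure stops after a bounded number of steps. It ends with $\mathcal E(\lambda)\lesssim\varepsilon$, and with either $\lambda=1$ or $|\omega_{A^c}|\le\eta$.

4) *The final level.* We claim that some $\lambda\in[\frac12,2\bar\lambda]$ satisfies
$$\mathcal E(\lambda)\lesssim\varepsilon,\qquad|\omega_{\{a<\lambda b\}}|\le\eta,\qquad b_0(z_-)_0\lesssim\varepsilon,\tag{10}$$
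the last condition being void in case (i). If the procedure stopped at $\lambda>1$, this follows from (9) and (D).

If it stopped at $1$, then $|a|=|b|$ gives
$$\sum_j(b_j^2-a_j^2)_+=\sum_j(a_j^2-b_j^2)_+\le2\mathcal E(1)\lesssim\varepsilon .$$
Take $\lambda=1-C_2\varepsilon$. On $\{a<\lambda b\}$ we have $b_j^2-a_j^2\ge C_2\varepsilon\omega_j^2/4$, so the second condition holds for a large constant $C_2$. The first holds because $\mathcal E$ is Lipschitz, and the third because $b_0(z_-)_0\le b_0^2-a_0^2$.

5) *Conclusion.* Let $v$ be $z_-$ with the entry of index $0$, if present, set to zero. By (A), (B), (D) and (10),
$$-v^\top\Delta=v^\top\bar M(z_--z_+)\ge c|v|^2-C|v|\,b_0(z_-)_0 .$$
Hence $|v|\lesssim\varepsilon$, and therefore $|\theta-\lambda\theta'|\lesssim\varepsilon$. Moreover, $1-\lambda\le\mathcal E(\lambda)\lesssim\varepsilon$ and
$$\lambda^2-1=-\sum_jz_j(a_j+\lambda b_j)\lesssim|v|+b_0(z_-)_0\lesssim\varepsilon .$$
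Thus $|\lambda-1|\lesssim\varepsilon$ and $|\theta-\theta'|\lesssim\varepsilon$. □

### 7.4. From coefficients to disagreement

The next lemma is well known for halfspaces through the origin (Balcan and Long, 2013). We need it at a fixed class frequency.

**Lemma 13.** *For unit vectors $a,b\in\mathbb R^{n+1}$, $\mathbb P(L_a\ne L_b)\asymp|a-b|$.*

*Proof.* Apply (5) piecewise along a shortest arc from $a$ to $b$, with a continuous $G$ such that $|G|\le1$. By (4), the derivative is $\lesssim|\dot w|$. Taking the supremum over $G$ proves the upper bound.

For the lower bound, let $h$ be the density of the projection of $X$ on a plane containing $a$ and $b$. Choose constants $N$ large and $c_1$ small so that the convex set $\mathcal C=\{y:|y|\le N,\ h(y)\ge c_1\}$ contains the disc of radius $1/9$ about the origin, and so that $2/N^2+\pi N^2c_1<q/2$. The complement of $\mathcal C$ then has probability less than $q/2$.

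Suppose that $t_a\ge0$; the other case is symmetric. By (2), the half-plane $\{a\cdot y>t_a+q/2\}$ has probability at least $q/2$, so it contains a point of $\mathcal C$. The convex hull of this point and the disc contains a disc of radius $\gtrsim1$ centered on the line $\{a\cdot y=t_a\}$. Whatever the value of $t_b$, the two rules disagree on a sector of the latter disc whose angle is that between $a$ and $b$. On this sector, $h\ge c_1$. □

**Proof of Corollary 7.** Case (i) follows from Proposition 6 and Lemma 13. In case (ii), write $\theta'=s\theta^*$ with $|\theta^*|=1$ and $0<s\le1$. Then
$$|\theta-\theta'|^2=s|\theta-\theta^*|^2+(1-s)^2 .$$
Treating $s\ge\frac12$ and $s<\frac12$ separately, we get $|\theta-\theta'|\asymp|\theta-\theta^*|+(1-s)$. By Lemma 13, $|\theta-\theta^*|\asymp\mathbb P(\Lambda\ne\Lambda^*)$ and
$$R^2\asymp\big|(0,\theta^*)-(\sqrt{1-s^2},s\theta^*)\big|^2=2(1-s).$$
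Proposition 6 completes the proof. □
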